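# On the Minimal Penalty for CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning regularizes a model by growing it too large and then cutting it back. Its best-known instance is the cost-complexity rule of CART, which charges a fixed price per leaf. Oracle inequalities are available when this price is high enough, but the lowest admissible price has not been identified. We determine it for Gaussian regression with trees chosen independently of the noise. It equals $\lambda_*\sigma^2$, where $\lambda_*\in(3.9,4.7)$ is the critical point of a recursion on the binary tree. Every higher price gives an oracle inequality for all trees and all signals, while every lower price overfits on balanced trees. Unlike in the existing theory of minimal penalties, there is no dimension jump. At the price $(\lambda_*-\varepsilon)\sigma^2$, a large balanced tree keeps a fraction $\exp(-\varepsilon^{-3/4+o(1)})$ of its leaves. As a consequence, one version of the slope heuristics is valid for pruning, while two standard versions fail.

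## 1 Regularization by Pruning

Machine learning and model selection theory both weigh the fit of a predictor against its size. Practitioners usually tune the exchange rate numerically, whereas theorists prove that some sufficiently large rate is safe. The theory of *minimal penalties* (Birgé and Massart, 2007) connects the two. It locates the exact point at which a penalty stops preventing overfitting, and it turns this phase transition into a tuning method called the slope heuristics. In this work we carry out that program for regression trees.

Cost-complexity pruning (Breiman et al., 1984) is the standard way to choose the size of a decision tree, and a price per leaf also appears in tree boosting (Chen and Guestrin, 2016). Donoho (1997) and Gey and Nédélec (2005) justified such penalties through oracle inequalities. Recent guarantees for optimal trees include Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026). These works do not seek the smallest penalty that suffices.

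Sharp answers are known mainly for small collections of models (Birgé and Massart, 2007; Arlot and Massart, 2009; Lerasle, 2012). A tree has exponentially many subtrees of each size, and they overlap heavily. The survey of Arlot (2019) records only partial results for such rich collections and leaves their treatment open. Garivier and Lerasle (2011) study context trees, but their minimal penalty is a model-dependent random quantity and not a price per leaf. For pruning, the best sufficient price we know of is about $6.13\sigma^2$ and comes from the general theorem of Birgé and Massart (2007).

Here we find the exact threshold and the critical exponent of the transition. We view pruning as a recursive distributional equation (Aldous, 1998; Aldous and Bandyopadhyay, 2005). Two relatives of this equation have been studied in probability. Aldous, Contat, Curien and Hénard (2023) located the transition for parking on the binary tree, an integer-valued version, by exact enumeration. The model of Derrida and Retaux (2014) has randomness only at the leaves, and Chen et al. (2021) proved that its integer-valued form has critical exponent $1/2$. Our recursion receives continuous noise at every node, and its exponent turns out to be $3/4$.

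Sections 2 and 3 review pruning and minimal penalties. Section 4 introduces the recursion, Section 5 locates its critical point and Section 6 describes the transition. The statistical results are in Section 7. A discussion follows in Section 8, and Sections 9 and 10 contain the remaining proofs.

## 2 The Anatomy of a Pruned Tree

We observe $Y\sim\mathcal N(f,\sigma^2I_n)$, where $f\in\mathbb R^n$ lists the values of a regression function at fixed design points. We take $\sigma=1$. In general, all penalties and risks are multiplied by $\sigma^2$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive constants that may change from line to line.

**Definition 2.1** (Maximal tree and prunings). A *maximal tree* is a recursive binary partition of the design points into $N$ nonempty cells. It is *balanced* if $N=2^h$ and all leaves have depth $h$. A *pruning* is a possibly empty set $S$ of internal nodes that contains all ancestors of its members. Keeping only the splits in $S$ leaves $|S|+1$ cells.

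Throughout, the maximal tree is independent of the noise and we condition on it. This covers fixed dyadic trees, $k$-$d$ trees, and CART trees grown on a separate sample.

### 2.1 Cost-Complexity Pruning

Let $\hat f_S$ be the least squares step function on the cells of $S$. For a price $\lambda>0$, CART selects the smallest minimizer $\hat S_\lambda$ of
$$\|Y-\hat f_S\|^2+\lambda|S|.$$
We write $\hat f_\lambda$ for the resulting estimator.

Following Donoho (1997), we pass to Haar coordinates. To a node $v$ with child cells $A$ and $B$, attach the unit vector proportional to $1_A/|A|-1_B/|B|$. Together with the normalized constant vector, these vectors are orthonormal. The coordinates of $Y$ are $y_v=\theta_v+z_v$, with independent standard normal $z_v$, and
$$\|\hat f_S-f\|^2=z_0^2+\sum_{v\in S}z_v^2+\sum_{v\notin S}\theta_v^2+b. \tag{1}$$
Here $z_0$ is the noise in the constant direction and $b$ is the squared bias of the maximal tree.

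The pruning $\hat S_\lambda$ maximizes the *gain* $\sum_{v\in S}(y_v^2-\lambda)$. The best gain $Q_v(\lambda)$ in the subtree rooted at $v$ is zero at a leaf. At a node with children $v',v''$ it satisfies
$$Q_v=(y_v^2-\lambda+Q_{v'}+Q_{v''})^+ .$$
A node is kept exactly when this quantity is positive at the node and at all its ancestors. We write $Q$ for the value at the root, and add a superscript $0$ when $y$ is replaced by $z$. Two facts follow directly.

* **(P1)** The set $\hat S_\lambda$ decreases with $\lambda$ and increases with each $y_v^2$. Since $|\theta_v+z_v|$ stochastically dominates $|z_v|$, the size $|\hat S_\lambda|$ is stochastically smallest when $f=0$.
* **(P2)** The function $Q$ is convex, and $Q(\lambda')\ge Q(\lambda)-(\lambda'-\lambda)|\hat S_\lambda|$ for all $\lambda'$. The same holds in every subtree.

## 3 The Model Selection Viewpoint

The natural benchmark for pruning is the oracle risk
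$$R_*=\min_S\mathbb E\|\hat f_S-f\|^2=\min_S\Big\{1+|S|+\sum_{v\notin S}\theta_v^2+b\Big\}.$$
We denote a minimizer by $S^\circ$. A price $\lambda$ *yields an oracle inequality* if $\mathbb E\|\hat f_\lambda-f\|^2/R_*$ is bounded uniformly over sample sizes, maximal trees and signals. The *minimal penalty* is the infimum of such prices.

For a nested sequence of models of dimensions $1,\dots,N$, the minimal penalty is $1$. The selected dimension drops from nearly $N$ to $o(N)$ in a vanishing window around this value. The slope heuristics estimates the location of this *dimension jump* and then uses twice the estimate as its price. The two usual estimates (Arlot, 2019) are
$$\hat\lambda_K=\min\{\lambda:|\hat S_\lambda|\le K\},\qquad \hat\lambda_{\rm jump}=\text{the location of the largest jump of }\lambda\mapsto|\hat S_\lambda|.$$
Common thresholds are $K=N/2$ and $K=N/\log N$. Neither estimate requires knowledge of $\sigma$.

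## 4 The Pruning Recursion

Let $\xi=Z^2-\lambda$ with $Z$ standard normal. Under pure noise, the best gain $V_h$ of a balanced tree of height $h$ obeys
$$V_0=0,\qquad W_h=\xi+V_h'+V_h'',\qquad V_{h+1}=W_h^+, \tag{2}$$
where $V_h',V_h''$ are independent copies of $V_h$, independent of $\xi$. We realize all these variables on one infinite binary tree, cut at depth $h$. Then $V_h$ increases with $h$, and it is decreasing and convex in $\lambda$. Every maximal tree embeds in the infinite tree, so its noise gain $Q^0$ is stochastically dominated by $V=\lim_hV_h$.

The means $a_h=\mathbb EV_h$ satisfy $2a_h+1-\lambda\le a_{h+1}\le2a_h+1$. As in the Derrida–Retaux model, it follows that $2^{-h}(a_h+1-\lambda)$ increases and $2^{-h}(a_h+1)$ decreases to a common limit $F(\lambda)\ge0$. Thus
$$2^hF(\lambda)-1\le a_h(\lambda)\le2^hF(\lambda)+\lambda-1. \tag{3}$$
The function $F$ is the limiting gain per leaf that pruning extracts from noise. It is convex, nonincreasing and continuous, and
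$$1-\lambda\le F(\lambda)\le\mathbb E(Z^2-\lambda)^+. \tag{4}$$

**Definition 4.1** (Critical price). We set $\lambda_*=\inf\{\lambda:F(\lambda)=0\}$.

By (3), the sequence $a_h$ is bounded if and only if $\lambda\ge\lambda_*$, and in that case $\mathbb EV\le\lambda-1$. Since $V_h$ is $1$-Lipschitz in each $z_v^2$, the Efron–Stein inequality also gives
$$\operatorname{Var}V_h\le2^{h+1}. \tag{5}$$

## 5 Locating the Critical Price

### 5.1 Bounds à la Birgé and Massart

The infinite tree has $4^{k+o(k)}$ prunings of size $k$. With this count, the general theorem of Birgé and Massart (2007) gives an oracle inequality when
$$\lambda>1+2\sqrt{\log4}+2\log4\approx6.13.$$
The exact chi-square Chernoff bound lowers the counting threshold to the larger root of $\lambda-1-\log\lambda=2\log4$, which is about $5.47$. A union bound over prunings can go no further, because below this value the expected number of prunings with positive gain grows exponentially in $k$. That expectation is inflated by overlap, so we work with (2) directly.

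### 5.2 Pruning as a Quadratic Equation

For $t<1/2$, define
$$m(t)=\mathbb Ee^{t\xi}=\frac{e^{-\lambda t}}{\sqrt{1-2t}},\qquad\varphi_h(t)=\mathbb Ee^{tV_h},\qquad r_h(t)=\mathbb E\big[1-e^{t\min(W_h,0)}\big].$$
Then (2) reads
$$\varphi_{h+1}=m\varphi_h^2+r_h. \tag{6}$$
The function $r_h$ is entire, because $\min(W_h,0)\in[-\lambda,0]$. For $t\ge0$ it is nonnegative, and it decreases when $W_h$ increases. Completing the square gives
$$\varphi_{h+1}-\varphi_h=m(\psi_h^2-\Delta_h),\qquad\psi_h=\varphi_h-\frac1{2m},\qquad\Delta_h=\frac1{4m^2}-\frac{r_h}m. \tag{7}$$
For $\lambda\ge\lambda_*$, we drop the index $h$ to denote the same objects built from $V$. We also put $\Lambda=2m\varphi=1+2m\psi$.

The next lemma is in the spirit of the quadratic method of map enumeration (Brown, 1965). The power $3/2$ is familiar from discrete parking models (Contat and Curien, 2025). Here it follows from convexity, without solving the equation.

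**Lemma 5.1.** *Let $\lambda\ge\lambda_*$ and $t_c=\sup\{t:\varphi(t)<\infty\}$. Then $0<t_c<1/2$ and $\Lambda(t_c)=1$. When $\lambda=\lambda_*$, write $t_*=t_c$. In this case $\Delta$ has a zero of order three at $t_*$, and for some $\kappa>0$,*
$$\psi(t_*-s)=\kappa s^{3/2}(1+O(s))\quad\text{as }s\downarrow0, \tag{8}$$
$$0\le\varphi(t)-\varphi_h(t)\le C/h\quad\text{for }0\le t\le t_*,\ h\ge 1. \tag{9}$$

*Proof.* Wherever $\varphi$ is finite, we have $\varphi=m\varphi^2+r$, that is, $\psi^2=\Delta$. For $t\ge0$ this gives $m\le m\varphi\le1$. Hence $t_c<1/2$, and $\varphi(t_c)<\infty$ by monotone convergence. The function $\Delta$ is analytic on $(-\infty,1/2)$, with $\Delta(0)=1/4$.

By Landau's theorem, the Laplace transform of a positive measure has no analytic continuation through its abscissa of convergence (Widder, 1941, Chapter II). If $\Delta$ were nonzero at $t_c$, or vanished there to even order, then $\psi=\pm\sqrt\Delta$ would provide such a continuation. So $\Delta$ has a zero of odd order $k$ at $t_c$. In particular, $t_c>0$ and $\Lambda(t_c)=1$. Moreover,
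$$\Lambda(t_c-s)=1\pm s^{k/2}g(s)$$
for small $s>0$, with $g$ analytic and $g(0)>0$.

Now $\Lambda''(t)=2\mathbb E[X^2e^{tX}]$ with $X=\xi+V'$, and this is bounded away from zero on $[0,t_c)$. Only two cases remain: $k=1$ with the minus sign, and $k=3$ with the plus sign.

In the first case, fix $t\in(0,t_c)$ with $\Lambda(t)<1$. Let $D_h\ge0$ be the increase in $\varphi_h(t)$ when $\lambda$ is lowered by $\varepsilon$. Lowering $\lambda$ decreases $r_h$. As long as $D_h\le1$, equation (6) therefore gives
$$D_{h+1}\le\Lambda(t)D_h+m(t)D_h^2+C\varepsilon .$$
Since $D_0=0$, the sequence stays bounded for small $\varepsilon$. Then $a_h(\lambda-\varepsilon)$ is bounded, and $\lambda>\lambda_*$. At $\lambda_*$ we must therefore be in the second case, which proves (8).

Finally, let $d_h=\varphi(t_*)-\varphi_h(t_*)$. From $r\le r_h$ and $\Lambda(t_*)=1$ we get $d_{h+1}\le d_h-m(t_*)d_h^2$. Hence $d_h\le1/(m(t_*)h)$. The difference $\varphi-\varphi_h$ increases on $[0,t_*]$, so (9) follows. ∎

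The lemma lets us certify either side of the threshold with a tree of finite height.

**Corollary 5.1.** *With $t$ ranging over $(0,1/2)$:*

*(a) $\lambda>\lambda_*$ if and only if $2m(t)\varphi_h(t)<1$ and $4m(t)r_h(t)<1$ for some $h$ and $t$.*

*(b) $\lambda<\lambda_*$ if and only if $\inf_t2m(t)\varphi_h(t)>1$ for some $h$.*

*(c) $3.9<\lambda_*<4.7$.*

*Proof.* (a) Suppose both inequalities hold. Since $r_j\le r_h$ for $j\ge h$, induction in (6) gives $\varphi_j(t)\le1/(2m(t))$ for all $j\ge h$. So $a_j$ is bounded. The strict inequalities persist when $\lambda$ is lowered slightly, and hence $\lambda>\lambda_*$. Conversely, if $\lambda>\lambda_*$, then $\Lambda(t_*)<1$ by monotonicity in $\lambda$. Thus $\Delta(t_*)=\psi(t_*)^2>0$, which means $4m(t_*)r(t_*)<1$. Both inequalities then hold for large $h$.

(b) If $\lambda\ge\lambda_*$, then $2m\varphi_h\le1$ at $t_c$. If $\lambda<\lambda_*$, then eventually $a_h\ge\lambda-1$, and Jensen's inequality gives $2m\varphi_h\ge2$.

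(c) For $\lambda=4.7$, $t=0.35$ and $h=0$, we have $\varphi_0=1$, $m<0.353$ and
$$r_0=\mathbb P(Z^2<4.7)-m\,\mathbb P(Z^2<1.41)<0.702.$$
So (a) applies.

Suppose next that $\lambda=3.9\ge\lambda_*$. Work at $t_c$ and put $w=\sqrt{1-2t_c}\in(0,1)$. Bounding $W^+$ below by $0$ when $|Z|\le1.85$, and by $W$ otherwise, gives
$$\varphi\ge\mathbb P(|Z|\le1.85)+m\varphi^2\,\mathbb P(|Z|>1.85w).$$
Insert $\varphi=1/(2m)$, $\mathbb P(|Z|\le1.85)>0.9355$, and the tangent bound $\mathbb P(|Z|>x)\ge0.801-0.484x$. The result is $m\le0.321+0.24w$. On the other hand, $m=w^{-1}e^{-1.95(1-w^2)}$ is convex in $w$, and its tangent at $w=0.57$ gives $m\ge0.344+0.22w$. The two bounds are incompatible on $(0,1)$. ∎

## 6 The Phase Transition for CART

We now ask how much noise is fitted when the price is slightly too low.

**Theorem 6.1** (Critical exponent). *There are constants $c,C>0$ such that, for all small $\varepsilon>0$,*
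$$\exp\big(-C\varepsilon^{-3/4}\log(1/\varepsilon)\big)\le F(\lambda_*-\varepsilon)\le\exp\big(-c\,\varepsilon^{-3/4}\big).$$

*Proof.* The lower bound is proved in Section 9. For the upper bound, let $m,\varphi,\Lambda,V,W$ refer to the price $\lambda_*$. Run (2) at the price $\lambda_*-\varepsilon$, starting from the law of $V$ instead of zero. Call the resulting variables $\bar V_h$ and $\bar W_h$. Then $\bar V_h$ stochastically dominates both $V$ and $V_h(\lambda_*-\varepsilon)$.

Put $s=\sqrt\varepsilon$, $t=t_*$, $t'=t_*-s$ and $\omega=e^{-s\lambda_*}$. Define
$$A=\mathbb Ee^{t\bar V_h}-\varphi(t),\qquad B=\mathbb Ee^{t'\bar V_h}-\varphi(t'),\qquad J_h=A-\omega B.$$
Stochastic domination gives $A\ge B\ge0$. Hence $A-B\le J_h$ and $sB\le CJ_h$.

The function $\Gamma(x)=e^{tx}-\omega e^{t'x}$ is nondecreasing on $[-\lambda_*,\infty)$, and
$$\Gamma(x^+)=\Gamma(x)+\Gamma(0)-\Gamma(\min(x,0)).$$
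Since $\bar W_h$ dominates $W$, we obtain
$$
\begin{aligned}
J_{h+1}&\le\mathbb E\Gamma(\bar W_h)-\mathbb E\Gamma(W)\\
&=m(t)\big[e^{\varepsilon t}(\varphi(t)+A)^2-\varphi(t)^2\big]-\omega m(t')\big[e^{\varepsilon t'}(\varphi(t')+B)^2-\varphi(t')^2\big].
\end{aligned}
$$
Suppose that $J_h\le\gamma s^{3/2}$ for a small constant $\gamma$, so that $A\le1$. We split the right side into three parts.

* The linear part is $A-\omega\Lambda(t')B\le J_h-cs^{3/2}B$, by (8).
* The quadratic part is $m(t)A^2-\omega m(t')B^2\le C(A^2-B^2)+CsB^2\le CJ_h(J_h+B)$.
* The part carrying the factors $e^{\varepsilon t}-1$ and $e^{\varepsilon t'}-1$ is at most $C\varepsilon(s+A-B)\le Cs^3$. Here we use $\varphi(t)-\varphi(t')=O(s)$, which follows from (8).

For small $\gamma$, the term $-cs^{3/2}B$ absorbs $CJ_hB$. This leaves $J_{h+1}\le J_h+Cs^3$. As $J_0=0$, the hypothesis $J_h\le\gamma s^{3/2}$ persists up to $h=\lfloor c's^{-3/2}\rfloor$ for some $c'>0$. At this height $A\le1$, so $a_h(\lambda_*-\varepsilon)\le C$. By (3), $F(\lambda_*-\varepsilon)\le C2^{-h}$. ∎

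The derivative of $F$ will give the fraction of leaves that survive pruning.

**Lemma 6.1.** *The function $\rho=-F'$ exists and is continuous on $(0,\infty)$. It satisfies $\rho(0+)=1$, is positive on $(0,\lambda_*)$ and vanishes on $[\lambda_*,\infty)$. The bounds of Theorem 6.1 also hold for $\rho(\lambda_*-\varepsilon)$.*

*Proof.* At a fixed price the optimal pruning is almost surely unique. So each convex function $a_h$ is differentiable, and therefore continuously differentiable. With $x^-=\max(-x,0)$, telescoping gives
$$F=\sum_{h\ge0}2^{-h-1}(a_{h+1}-2a_h)=1-\lambda+\sum_{h\ge0}2^{-h-1}\mathbb EW_h^-.$$
Since $W_h$ is $2^{h+1}$-Lipschitz in $\lambda$, the derivative of the $h$th term in the last sum is bounded by $\mathbb P(V_{h+1}=0)$. By (3), (5) and Chebyshev's inequality, this probability is $O(2^{-h})$, uniformly for $\lambda\le\lambda_1<\lambda_*$. Hence $F$ is continuously differentiable on $(0,\lambda_*)$.

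Convexity gives
$$F(\lambda_*-\varepsilon)\le\varepsilon\rho(\lambda_*-\varepsilon)\le F(\lambda_*-2\varepsilon),$$
where the second inequality is used for small $\varepsilon$. Together with Theorem 6.1, this yields positivity, the stated bounds, and continuity at $\lambda_*$. Finally, (4) gives $\rho(0+)=1$. ∎

## 7 The Minimal Penalty for CART

The constant $\lambda_*$ was defined under pure noise. Our main result shows that it is the threshold for every signal.

**Theorem 7.1** (Minimal penalty for CART).

*(a) Let $\lambda_*<\lambda_1\le\lambda_2$. For every maximal tree and every $f$,*
$$\mathbb E\sup_{\lambda\in[\lambda_1,\lambda_2]}\big\{\|\hat f_\lambda-f\|^2+|\hat S_\lambda|\big\}\le C\big\{\lambda_2+(\lambda_1-\lambda_*)^{-2}\big\}R_*,$$
*where $C$ is universal.*

*(b) Let $0<\lambda<\lambda_*$. There is $c_\lambda>0$ such that, for all sufficiently large balanced trees and every $f$,*
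$$\mathbb E|\hat S_\lambda|\ge c_\lambda N\qquad\text{and}\qquad\mathbb E\|\hat f_\lambda-f\|^2\ge c_\lambda N.$$

*Proof.* See Section 10.1.

Since $R_*=1$ when $f=0$, the minimal penalty is exactly $\lambda_*$. Note that Mallows' $C_p$, which corresponds to $\lambda=2$, falls under part (b). On a balanced tree with $N\asymp n$, it is inconsistent for every regression function.

The next result describes the whole pruning path.

**Theorem 7.2** (No dimension jump). *Consider balanced trees with $N\to\infty$ and signals with $R_*=o(N)$. Then*
$$\sup_{\lambda>0}\Big|\frac{|\hat S_\lambda|}N-\rho(\lambda)\Big|\to0\quad\text{in probability}.$$

*Proof.* See Section 10.2.

Because $\rho$ is continuous, the selected dimension changes by $o_P(N)$ across any vanishing window of prices. At $\lambda_*$ itself, the limit curve is flatter than any power. As a result, versions of the slope heuristics that agree for nested models behave differently here.

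**Corollary 7.1** (Slope heuristics). *Consider balanced trees with $N\to\infty$.*

*(a) If $R_*=o(K)$ and $K=o(N)$, then $\hat\lambda_K\to\lambda_*$ in probability and $\|\hat f_{2\hat\lambda_K}-f\|^2=O_P(R_*)$. Any fixed factor larger than one may replace $2$.*

*(b) Let $q=\log(N/K)\to\infty$ and $R_*q^3=O(K)$. With probability tending to one,*
$$c\,q^{-4/3}\le\lambda_*-\hat\lambda_K\le C(q/\log q)^{-4/3}.$$

*(c) If $K=N/2$ and $R_*=o(N)$, then $\|\hat f_{2\hat\lambda_K}-f\|^2\ge cN$ with probability tending to one.*

*(d) There are signals with $R_*=O(\sqrt N)$ for which, with probability tending to one, the price $2\hat\lambda_{\rm jump}$ removes every split and incurs a loss larger than $N$.*

*Proof.* See Section 10.3.

A sublinear threshold therefore gives a valid data-driven pruning rule, although its estimate of $\lambda_*$ converges slowly. For $K=N/\log N$, the error in (b) is $(\log\log N)^{-4/3+o(1)}$.

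## 8 Discussion

We have identified the minimal penalty for cost-complexity pruning and shown that it lies strictly below the counting threshold. The associated transition has infinite order, with exponent $3/4$. A sharp minimal penalty thus need not come with a dimension jump, and calibration methods that rely on a jump can fail.

The analysis requires Gaussian noise and a maximal tree that does not depend on that noise. It does not cover greedy growing and pruning on the same responses. The constant $\lambda_*$ is characterized exactly by Corollary 5.1, but we have no closed form for it. We have not settled the boundary case $\lambda=\lambda_*$ in Theorem 7.1, removed the logarithm from Theorem 6.1, or determined which price gives the best constant in the oracle inequality.

## 9 Proof of the Lower Bound in Theorem 6.1

In this section $\xi,m,V_h,W_h,\varphi_h,\psi_h,\Delta_h$ and their limits refer to the price $\lambda_*$. We write $V_h^\varepsilon$ for the gain at the price $\lambda_*-\varepsilon$, where $0<\varepsilon<1$. For a large constant $M$ and small $s>0$, set
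$$L=10s^{-1}\log(1/s),\qquad H=\lceil Ms^{-3/2}\log(1/s)\rceil.$$
The constants $c,C$ do not depend on $M,s,\varepsilon$, and $s$ is taken small in terms of $M$. We will show that
$$\mathbb EV^\varepsilon_{3H}\le\lambda_*\quad\Longrightarrow\quad\varepsilon\le C_1s^2. \tag{10}$$
This suffices. Indeed, the choice $s=\sqrt{\varepsilon/(2C_1)}$ forces $\mathbb EV_{3H}^\varepsilon>\lambda_*$, and then (3) gives $F(\lambda_*-\varepsilon)\ge2^{-3H}$.

Assume the left side of (10). By (8) and (9), there is a fixed $\delta_1\in(0,t_*/2)$ such that
$$\psi_h(t_*-\delta)\ge c\,\delta^{3/2}\quad\text{for }s\le\delta\le\delta_1\text{ and }h\ge H. \tag{11}$$

On the same infinite tree, define a truncated recursion by
$$\tilde V_0=0,\qquad\tilde W_h=\xi+\varepsilon+\tilde V_h'+\tilde V_h'',\qquad\tilde V_{h+1}=\max\{V_{h+1},\min(\tilde W_h,L)\}.$$
By induction, $\tilde V_h$ increases with $h$ and $V_h\le\tilde V_h\le V_h^\varepsilon$. Also $\tilde V_h\le\max(V_h,L)$. Finally, $\tilde V_{h+1}\le\tilde W_h^+$, with equality when $\tilde W_h\le L$. Let $\tilde\varphi_h,\tilde r_h,\tilde\psi_h,\tilde\Delta_h$ be defined as in Section 5.2 from $\tilde V_h$, $\tilde W_h$ and $\tilde m(t)=e^{\varepsilon t}m(t)$.

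### Step 1: An exponential moment from a random walk

We claim that
$$\tilde\varphi_h(t_*-s)\le CH\quad\text{for }H\le h\le2H. \tag{12}$$
For $x\ge0$, let $u_j(x)=\mathbb P(V_j^\varepsilon>x)-\mathbb P(V_j>x)\ge0$. Our assumption gives $\int u_j\le\lambda_*$ for $j\le3H$.

Let $g\ge0$ be bounded, nondecreasing and zero on $(-\infty,0)$. Its primitive $G(x)=\int_0^xg$ is convex and nondecreasing, and $G(x^+)=G(x)$. For $d',d''\ge0$, convexity gives
$$G(x+d'+d'')-G(x)\ge[G(x+d')-G(x)]+[G(x+d'')-G(x)].$$
Apply this with $x=W_j$, and with $d',d''$ the values of $V_j^\varepsilon-V_j$ at the two children. For $j\ge H$, we obtain
$$\int u_{j+1}g\ \ge\ 2\int_0^\infty u_j(x)\,\mathbb Eg(x+\xi+V_j')\,dx\ \ge\ 2\int_0^\infty u_j(x)\,\mathbb Eg(x+\xi+V_H')\,dx .$$
The function $1_{\{x\ge0\}}\mathbb Eg(x+\xi+V_H')$ has the same properties as $g$, so the inequality can be iterated.

Let $X_k$ be a random walk from zero with steps distributed as $\xi+V_H'$. Let $\tau_x$ be the first $k$ with $x+X_k<0$. Starting the iteration from $g=1_{[0,\infty)}$ gives
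$$\int u_{h+k}\ge2^k\int u_h(x)\,\mathbb P(\tau_x>k)\,dx.$$
Summing over $0\le k<H$ yields
$$\int u_h(x)\,\mathbb E[2^{\tau_x};\tau_x\le H]\,dx\le2\lambda_*H. \tag{13}$$

Put $t=t_*-s$ and $\Lambda_H=2m\varphi_H$. Then $\Lambda_H(t_*)\le1$, while $\Lambda_H(t)\ge1+cs^{3/2}$ by (11). Let $\mathbb P_t$ be the law of the walk after exponential tilting by $t$. By convexity of $\log\Lambda_H$, its drift satisfies $(\log\Lambda_H)'(t)\le-c\sqrt s$. All steps are at least $-\lambda_*$. For $x\le L$ and large $M$, Wald's identity therefore gives
$$\mathbb E_t\tau_x\le\frac{L+\lambda_*}{c\sqrt s}\le\frac H2 .$$
Changing measure and using Markov's inequality,
$$\mathbb E[2^{\tau_x};\tau_x\le H]=\mathbb E_t\big[\Lambda_H(t)^{\tau_x}e^{-tX_{\tau_x}};\tau_x\le H\big]\ge\tfrac12e^{tx}.$$
So (13) implies $\int_0^Lu_h(x)e^{tx}dx\le4\lambda_*H$. The tails of $\tilde V_h$ and $V_h$ agree beyond $L$. Hence $\tilde\varphi_h(t)\le\varphi_h(t)+t\int_0^Lu_h(x)e^{tx}dx$, and (12) follows.

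### Step 2: An almost stationary height

Let $I=[t_*-\delta_1,t_*-2s]$. For $t\in I$ and $H\le h\le2H$, the analogue of (7) is
$$\tilde m(\tilde\psi_h^2-\tilde\Delta_h)=\tilde\varphi_{h+1}-\tilde\varphi_h+e_h.$$
By (12), the truncation error satisfies
$$0\le e_h\le\mathbb E[e^{t\tilde W_h};\tilde W_h>L]\le Ce^{-sL}H^2\le s^4.$$

The sequence $\tilde\psi_h(t_*-2s)$ increases with $h$. By (11) and (12), it lies between $cs^{3/2}$ and $CH$ for $H\le h\le2H$. Its logarithm thus grows by at most $4\log(1/s)$ over this range. By (9), the sequence $\varphi_h(t_*)$ grows by at most $C/H$ over the same range.

Fix $h\in[H,2H)$ at which both of these increments are at most three times their averages. Write $p_j=\tilde\psi_h(t_*-js)>0$ for $j=2,3,4$. The differences $\tilde\varphi_{h+1}-\tilde\varphi_h$ and $\varphi_{h+1}-\varphi_h$ increase with $t$. Consequently, throughout $I$,
$$0\le\tilde\psi_h^2-\tilde\Delta_h\le\frac CMs^{3/2}p_2,\qquad0\le\psi_h^2-\Delta_h\le Cs^3. \tag{14}$$

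Set $\ell=\varepsilon+\mathbb E(\tilde V_h-V_h)$. On $I$ we have
$$\tilde\psi_h-\psi_h=(\tilde\varphi_h-\varphi_h)+\frac{1-e^{-\varepsilon t}}{2m}\ge c\,\ell. \tag{15}$$
Next, $e^{tw}$ and its first two derivatives in $t$ are Lipschitz in $w\in[-\lambda_*,0]$. Moreover, $\mathbb E(\tilde W_h-W_h)\le2\ell$, and $\mathbb E(W-W_h)\le C/H$ by (9). It follows that on $I$,
$$|\tilde\Delta_h''-\Delta_h''|\le C\ell,\qquad|\Delta_h''-\Delta''|\le C/H. \tag{16}$$

### Step 3: Convexity bounds the perturbation

Let $\nabla g=g(t_*-2s)-2g(t_*-3s)+g(t_*-4s)$. We apply this second difference to
$$\tilde\psi_h=\psi-(\varphi-\varphi_h)+(\tilde\varphi_h-\varphi_h)+\frac{1-e^{-\varepsilon t}}{2m}.$$
The first term contributes at least $cs^{3/2}$, by (8). The second contributes $O(1/H)$, by (9). The third is convex in $t$, and the fourth contributes $O(s^2)$. Hence $\nabla\tilde\psi_h\ge cs^{3/2}$, and
$$\nabla(\tilde\psi_h^2)=(p_2-p_3)^2+(p_4-p_3)^2+2p_3\nabla\tilde\psi_h\ge(p_2-p_3)^2+cs^{3/2}p_3.$$

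On the other hand, $\Delta$ has a triple zero at $t_*$, so (16) gives $\nabla\tilde\Delta_h\le Cs^2(s+\ell)$. By (11) and (15), $\ell\le Cp_3$. Combining these bounds with (14),
$$(p_2-p_3)^2+cs^{3/2}p_3\le Cs^3+Cs^2p_3+\frac CMs^{3/2}\big(p_3+|p_2-p_3|\big).$$
For large $M$ and small $s$, the two terms proportional to $p_3$ on the right are absorbed by the left side. The remaining term involving $|p_2-p_3|$ is at most $\frac12(p_2-p_3)^2+Cs^3$. We conclude that
$$p_2+p_3\le Cs^{3/2}. \tag{17}$$

### Step 4: Smoothness bounds $\varepsilon$

For $2s\le\delta\le\delta_1$, let $E(\delta)=(\tilde\Delta_h-\Delta_h)(t_*-\delta)$. By (14) and (17),
$$E(\delta)=(\tilde\psi_h^2-\psi_h^2)(t_*-\delta)+O(s^3).$$
Thus $E(3s)\le Cs^3$ by (17), while (11) and (15) give
$$E(\delta)\ge c\,\ell\,\delta^{3/2}-Cs^3.$$
Fix $\delta_0\le\delta_1$, and compare $E(3s)$ with the chord of $E$ over $[2s,\delta_0]$. Since $|E''|\le C\ell$ by (16),
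$$Cs^3\ge E(3s)\ge\frac s{\delta_0}\,c\,\ell\,\delta_0^{3/2}-C\ell s\delta_0-Cs^3.$$
Choose the constant $\delta_0$ so that $c\,\delta_0^{1/2}\ge2C\delta_0$. Then $\ell\le C_1s^2$. As $\varepsilon\le\ell$, this proves (10). ∎

## 10 Proofs for Section 7

Removing $S^\circ$ from the maximal tree leaves $|S^\circ|+1$ subtrees. Let $U(\lambda)$ be the sum of $Q_v(\lambda)$ over their roots, and let $U^0(\lambda)$ be the same sum with $z$ in place of $y$.

**Lemma 10.1.** *Let $1\le\mu\le\lambda_*$, $\eta>0$ and $\lambda=\mu+2\eta$. If the tree is balanced, or if $\mu=\lambda_*$, then*
$$\mathbb E|\hat S_\lambda|\le C(1+\eta^{-2})R_*+(1+\eta^{-1})NF(\mu).$$

*Proof.* The set $\hat S_\lambda\setminus S^\circ$ lies in the union of the optimal prunings of the subtrees. By (P2),
$$|\hat S_\lambda|\le|S^\circ|+\eta^{-1}U(\mu+\eta).$$
The inequality $y_v^2\le(1+\eta/\mu)z_v^2+(1+\mu/\eta)\theta_v^2$ gives
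$$U(\mu+\eta)\le(1+\eta/\mu)U^0(\mu)+(1+\mu/\eta)R_*.$$
In the balanced case, applying (3) to each subtree gives $\mathbb EU^0(\mu)\le NF(\mu)+\mu R_*$. When $\mu=\lambda_*$, the same bound holds for any tree, because each subtree gain is dominated by $V$ and $\mathbb EV\le\lambda_*-1$. ∎

### 10.1 Proof of Theorem 7.1

(a) Comparing $\hat S_\lambda$ with the pruning $\hat S_\lambda\cup S^\circ$ shows that $\sum_{S^\circ\setminus\hat S_\lambda}y_v^2\le\lambda|S^\circ|$. Hence
$$\sum_{v\in S^\circ\setminus\hat S_\lambda}\theta_v^2\le2\lambda|S^\circ|+2\sum_{v\in S^\circ}z_v^2.$$
By the definition of $Q^0$, we also have $\sum_{\hat S_\lambda}z_v^2\le\lambda_*|\hat S_\lambda|+Q^0(\lambda_*)$. By (1) and (P1), simultaneously for all $\lambda\in[\lambda_1,\lambda_2]$,
$$\|\hat f_\lambda-f\|^2\le z_0^2+(1+2\lambda_2)R_*+2\sum_{v\in S^\circ}z_v^2+\lambda_*|\hat S_{\lambda_1}|+Q^0(\lambda_*).$$
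Take expectations, use $\mathbb EQ^0(\lambda_*)\le\lambda_*-1$, and apply Lemma 10.1 with $\mu=\lambda_*$.

(b) By (P1), (P2) and (3),
$$\mathbb E|\hat S_\lambda|\ge\frac{a_h(\lambda)-a_h(\lambda_*)}{\lambda_*-\lambda}\ge\frac{NF(\lambda)-\lambda_*}{\lambda_*-\lambda}.$$
For any pruning $S$ and any $\delta>0$, equation (1) gives
$$\|\hat f_S-f\|^2\ge\delta^2\big(|S|-\#\{v:|z_v|<\delta\}\big). \tag{18}$$
The last count has mean at most $\delta N$. Taking $\delta$ small completes the proof. ∎

### 10.2 Proof of Theorem 7.2

Fix $\lambda>0$. From the definition of the gain,
$$0\le\sum_{v\in S^\circ}y_v^2+U(\lambda)-Q(\lambda)\le\lambda|S^\circ|,$$
and the same holds with $z$ in place of $y$. Furthermore,
$$\mathbb E|U(\lambda)-U^0(\lambda)|\le\sum_{v\notin S^\circ}\mathbb E|y_v^2-z_v^2|\le R_*+2\sqrt{NR_*}=o(N).$$
We have $\sum_{S^\circ}z_v^2=o_P(N)$, and $Q^0(\lambda)/N\to F(\lambda)$ in probability by (3) and (5). Therefore
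$$\frac1N\Big(Q(\lambda)-\sum_{v\in S^\circ}y_v^2\Big)\to F(\lambda)\quad\text{in probability}.$$
By (P2), $-|\hat S_\lambda|/N$ lies between the left and right difference quotients of the function on the left. Since $F$ is differentiable, $|\hat S_\lambda|/N\to\rho(\lambda)$ in probability. These functions are monotone with values in $[0,1]$, and $\rho$ decreases continuously from $1$ to $0$. The convergence is therefore uniform. ∎

### 10.3 Proof of Corollary 7.1

(a) For fixed $\lambda<\lambda_*$, Theorem 7.2 gives $|\hat S_\lambda|>K$ with probability tending to one. For fixed $\lambda>\lambda_*$, Theorem 7.1(a) gives $\mathbb E|\hat S_\lambda|=o(K)$. Hence $\hat\lambda_K\to\lambda_*$ in probability. Now apply Theorem 7.1(a) on a neighborhood of the limiting price.

(b) First take $\varepsilon=c_0q^{-4/3}$. For small $c_0$, Theorem 6.1 gives $F(\lambda_*-3\varepsilon)\le e^{-2q}$. Lemma 10.1 with $\mu=\lambda_*-3\varepsilon$ and $\eta=\varepsilon$ yields
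$$\mathbb E|\hat S_{\lambda_*-\varepsilon}|=O\big(R_*q^{8/3}+Kq^{4/3}e^{-q}\big)=o(K).$$
This proves the first inequality.

Next take $\varepsilon=C_0(q/\log q)^{-4/3}$. For large $C_0$, Theorem 6.1 gives $F(\lambda_*-\varepsilon)\ge e^{-q/3}$. When $f=0$, property (P2) together with (3) and (5) gives
$$\varepsilon|\hat S_{\lambda_*-\varepsilon}|\ge Q^0(\lambda_*-\varepsilon)-Q^0(\lambda_*)\ge N^{2/3}K^{1/3}-O_P(\sqrt N).$$
The right side exceeds $K$ with probability tending to one. By (P1), $\mathbb P(|\hat S_{\lambda_*-\varepsilon}|>K)\to1$ for every signal, which proves the second inequality.

(c) By convexity and (4),
$$\rho(1.9)\le\frac{F(0.5)}{1.4}\le\frac{\mathbb E(Z^2-0.5)^+}{1.4}<\frac{0.68}{1.4}<\frac12.$$
By Theorem 7.2, $2\hat\lambda_K\le3.8$ with probability tending to one. Since $3.8<\lambda_*$, we have $\rho(3.8)>0$, and the final tree keeps at least $\rho(3.8)N/2$ splits with probability tending to one. Now apply (18) with a small $\delta$.

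(d) Let $N=2^h$ and $k=\lceil h/2\rceil$. Set $\theta_v=N^2$ at depth $k$, $\theta_v=0$ elsewhere, and $b=0$. Let $S_k$ consist of all nodes of depth at most $k$. Then $R_*\le|S_k|+1=O(\sqrt N)$.

Consider a nonempty pruning $S\ne S_k$ with $j$ nodes at depth $k$. If $j<2^k$, then $|S|\ge\sum_{i=0}^kj2^{-i}>2j-1$. If $j=2^k$, then $S$ strictly contains $S_k$. In both cases $|S|\ge2j$.

With probability tending to one, $\max_v|z_v|\le\log N$. On this event, the average of $y_v^2$ over any such $S$ is at most $N^4/2+O(N^2\log N)$. The average over $S_k$ is at least
$$N^4/2+N^42^{-k-2}-O(N^2\log N).$$
So $S_k$ uniquely maximizes this average. It is therefore the last nonempty pruning on the path, and it disappears in one jump of size $2^{k+1}-1$.

By (P1), all earlier jumps take place in the subtrees below $S_k$, each of which has fewer than $2^k$ internal nodes. These subtrees are independent, and their jump locations have no atoms. Almost surely, no two of them jump at the same price. The final jump is thus the largest. The price $2\hat\lambda_{\rm jump}$ selects the empty pruning, whose loss is at least $2^kN^4$. ∎
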